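# The penalised Lorenz regression without a norm constraint: a self-selected bandwidth and the sign of the kernel

Claude

*Autonomous unpublished manuscript*

**Abstract:** The penalised Lorenz regression maximises a kernel-smoothed concentration index over unit vectors, but the algorithms that compute it, FABS and SCAD-FABS, leave the norm free. We study what is then estimated. Consider $n$ sub-Gaussian observations on $p$ covariates, of which $s$ are active, with $\log^4(np)\le n$, a regular covariate density, and a Lipschitz monotone link whose slope is bounded below on some interval. With a smooth nonnegative kernel and the LASSO penalty, the norm acts as an inverse bandwidth that adjusts to the penalty, and we bound the error of every stationary point whose size lies in an explicit range. If $s^2\log(np)/n$ is small, FABS with small steps and a simple stopping rule attains the rate $\sqrt{s\log(np)/n}$, which is minimax for $p\ge n$. It needs no pilot estimator, bandwidth or symmetry of the design. If $s\log(np)=o(\sqrt n)$, cross-fitting gives an asymptotically linear estimator of the explained Gini coefficient. In contrast, if the kernel has a simple first zero, as the usual higher-order kernels do, there is a smooth model with two covariates in which both algorithms, run with small steps, are inconsistent along their whole path.

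**MSC2020 subject classifications:** Primary 62G08, 62J07; secondary 62G20, 62P20.

**Keywords and phrases:** FABS algorithm, Gini coefficient, higher-order kernels, Lorenz regression, single-index models, stationary points.

## 1. Introduction

The Lorenz regression of [7] measures how much of the inequality in an outcome $Y$ is accounted for by covariates $X=(X^1,\dots,X^p)^\intercal$. It rests on the single-index model

$$E[Y|X]=H(Z),\qquad Z:=X^\intercal\theta_0,\qquad\|\theta_0\|=1,\tag{1}$$

where $H$ is an unknown nondecreasing function and $\|\cdot\|$ is the Euclidean norm. If $E[Y]>0$ and $F$ is the distribution function of $Z$, the explained Gini coefficient is

$$\mathrm{Gi}_{Y,X}:=\frac{2E[YF(Z)]}{E[Y]}-1 .$$

Given an i.i.d. sample and a weight vector $\theta$, its empirical counterpart is the concentration index

$$\frac{2}{n^2\overline Y}\sum_{i=1}^n\sum_{j=1}^nY_i\,\mathbb 1\{X_i^\intercal\theta\ge X_j^\intercal\theta\}-\frac{n+1}{n}.\tag{2}$$

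To handle many covariates, Jacquemain, Heuchenne and Pircalabelu [8] choose the weights by solving

$$\max_{\|\theta\|=1}\Big\{U_n(\theta/h)-\sum_{k=1}^pp_\lambda(|\theta_k|)\Big\},\qquad U_n(\beta):=\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^nY_iK\big((X_i-X_j)^\intercal\beta\big).\tag{3}$$

Here $K$ is the integral of a kernel $\kappa$, $h$ is a bandwidth and $p_\lambda$ is a penalty. They obtain the oracle property for a local maximiser when $p$ is fixed, the penalty is the SCAD, $h$ tends to zero at a suitable speed and $\kappa$ has a vanishing second moment.

Their algorithms are FABS [18] for the LASSO and its extension SCAD-FABS. Neither imposes $\|\theta\|=1$: the iterates start from the origin and are rescaled afterwards. This would be harmless for the scale-invariant criterion (2), but not for (3). With a free norm and the LASSO penalty, the substitution $\beta=\theta/h$ gives

$$\max_{\beta\in\mathbb R^p}\big\{U_n(\beta)-\tau\|\beta\|_1\big\},\qquad\tau:=\lambda h.\tag{4}$$

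The bandwidth is no longer a separate parameter. The direction $\beta/\|\beta\|$ is smoothed at the scale $1/\|\beta\|$, which the optimisation chooses. It is noted in [18, 8] that the FABS path depends on $h$ only through its ratio to the step size. We ask the statistical question behind this remark. *Which bandwidth does the procedure select, and does the resulting direction estimate $\theta_0$?*

The answer depends on the sign of the kernel. For smooth nonnegative kernels, and under the conditions of Section 2, the selected bandwidth keeps the smoothing bias within the order of the usual LASSO error. Our bound holds for every stationary point of (4) in an explicit range of sizes. If $\theta_0$ has $s$ nonzero entries and $s^2\log(np)/n$ is small, FABS with small steps reaches a stationary point with error $O(\sqrt{s\log(np)/n})$.

Kernels with a vanishing second moment take negative values, and the selected bandwidth then need not tend to zero. For the baseline kernel of [8], we give a linear model in which, with small steps, no iterate of either algorithm recovers much more than half of the relative weight of a covariate.

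The closest earlier result is that of [6], who obtain the rate $\sqrt{s\log p/n}$ for a smoothed and penalised rank correlation estimator. Like the results of [11] and [8], it concerns local solutions near the truth, with the scale fixed and the smoothing chosen by the user. Unpenalised rank estimators in increasing dimension are studied in [5]. Convex methods need no starting value, but rely on Gaussian covariates [15] or on linearity of $E[X|Z]$ [17]. For general designs, the algorithm of [2] converges at the slower rate $n^{-1/3}$, under conditions that do not involve a density. Guarantees for all stationary points of penalised nonconvex criteria appear in [12], under restricted strong convexity, and in [14], for a known link. We know of no earlier global guarantee at the optimal rate for a smoothed rank estimator, nor of a statistical analysis of (4).

Our proof starts from the fact that, when $\kappa\ge0$, the population gradient has a positive inner product with $\theta_0$ everywhere. Monotonicity is used in this way for the Isotron [9], and for smoothed classification losses on the sphere in [3]. The new work lies in controlling the free scale, and in bounding the noise uniformly over directions and bandwidths without losing the optimal rate.

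Section 2 treats the stationary points of (4). Section 3 treats the algorithms and the explained Gini coefficient. Section 4 discusses the limits of the results. The proofs are in two appendices.

## 2. The Lorenz regression with a free norm

We first define the solutions under study, then list our conditions and state the main bound. The model may change with $n$, and $p\ge2$. Write

$$r_n:=\sqrt{\frac{\log(np)}{n}},\qquad\ell:=\|\theta_0\|_1\in[1,\sqrt s],\qquad N(\beta):=\|\beta\|_1\max\{1,\|\beta\|\}.$$

We call $N(\beta)$ the size of $\beta$.

**Definition 2.1.** A vector $\beta$ is *stationary for $\tau\ge0$* if $\|\nabla U_n(\beta)-\tau v\|_\infty\le1/n$ for some subgradient $v$ of $\|\cdot\|_1$ at $\beta$.

This includes all local maximisers and saddle points of (4). It is the notion of approximate solution used in [18, 8], with tolerance $1/(nh)$ in the scale of $\theta$.

The conditions below involve one constant $L\ge1$.

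- **(RC1)** $E[\exp(Y^2/L^2)]\le2$, and $E[\exp((u^\intercal X)^2/L^2)]\le2$ for every unit vector $u$.
- **(RC2)** $X$ has a continuously differentiable density $f$, and $E[(u^\intercal\nabla\log f(X))^4]\le L$ for every unit vector $u$.
- **(RC3)** $H$ is nondecreasing and $L$-Lipschitz. Its slope is at least $1/L$ on some interval $I$ with $P(Z\in I)\ge1/L$.
- **(RC4)** $\kappa$ is an even, continuous probability density with finite variance and $\kappa(0)>0$. Its Fourier transform satisfies $|\hat\kappa(x)|+|\hat\kappa'(x)|=O((1+|x|)^{-4})$.
- **(RC5)** $\log^4(np)\le n$.

The design may be skewed or multimodal. For example, (RC2) holds, with a constant free of $p$, for any random vector to which independent $N(0,cI_p)$ noise has been added. The errors may be heteroscedastic and the link may have flat parts. The Gaussian, logistic and triweight kernels satisfy (RC4).

**Theorem 2.2.** *Assume (1) and (RC1)–(RC5). There are positive constants $\eta,c,C$, depending only on $L$ and $\kappa$, such that the following holds with probability at least $1-1/n$. For every $\tau\ge0$ and every $\beta$ that is stationary for $\tau$ and satisfies*

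$$\ell/\eta\le N(\beta)\le\eta/r_n,\tag{5}$$

*we have $\|\beta\|>1$,*

$$c\le\tau\,\|\beta\|_1\|\beta\|^2\le C,\tag{6}$$

*and*

$$\Big\|\frac\beta{\|\beta\|}-\theta_0\Big\|\le\frac{C\sqrt s}{N(\beta)},\qquad\Big\|\frac\beta{\|\beta\|}-\theta_0\Big\|_1\le\frac{Cs}{N(\beta)}.\tag{7}$$

*If moreover $N(\beta)\ge s$, then $\beta$ has at most $Cs$ nonzero entries.*

Condition (5) does not ask $\beta$ to point anywhere near $\theta_0$. The range is non-empty as soon as $n\ge\eta^{-4}s\log(np)$. At its upper end, the first bound in (7) has order $\sqrt{s\log(np)/n}$. The minimax rate in the Gaussian linear model is $\sqrt{s\log(p/s)/n}$, see [16], so this order is optimal when $\log(p/s)\asymp\log(np)$.

Relation (6) identifies the selected bandwidth $b=1/\|\beta\|$. Once $N(\beta)$ exceeds a large multiple of $s$, (7) gives $\|\beta\|_1\asymp\ell\|\beta\|$, and therefore

$$b\asymp(\lambda h\,\|\theta_0\|_1)^{1/3}.$$

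The unit vector $\beta/\|\beta\|$ is penalised at the level $\mu=\tau/b$, so that $b^2\asymp\mu\ell\le\mu\sqrt s$. The smoothing bias is $O(b^2)$, while $\mu\sqrt s$ is the usual order of the LASSO error. This is why a second-order kernel suffices.

The lower bound in (6) also has a consequence for the SCAD, which is constant beyond $a\lambda$ for some $a>2$.

**Corollary 2.3.** *Assume the conditions of Theorem 2.2 and drop the norm constraint from (3), with the SCAD penalty. On the event of that theorem, no stationary point $\theta$ such that $\theta/h$ satisfies (5) both contains all active covariates and has all its nonzero entries larger than $a\lambda$ in absolute value.*

Thus, in this range, the usual route to the oracle property is closed when the norm is free and the kernel is nonnegative. Both results are proved in Appendix A.

## 3. The stagewise algorithms

### 3.1. FABS with a nonnegative kernel

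Theorem 2.2 does not say that a stationary point of the right size exists. Since (4) is not concave, a solution path could also jump over the range (5). We now show that FABS finds such a point.

Algorithm 1 is the FABS of [8, Section 3.1], written in the scale of $\beta$. Thus $\varepsilon$ is the original step size divided by $h$, and $\mathbf 1_k$ is the $k$th basis vector. We add a stopping level $N_0$, and we allow a threshold $\xi\ge0$ in the backward step, as in [19]. The version in [8] has $\xi=0$.

> **Algorithm 1: FABS stopped at size $N_0$**
>
> Set $\beta^0=0$ and $\tau^0=\infty$. For $t=0,1,\dots$:
>
> *Backward step.* If $\beta^t\ne0$, let $k$ minimise $\operatorname{sign}(\beta_k^t)\nabla_kU_n(\beta^t)$ over the nonzero coordinates, and put $\beta^-=\beta^t-\varepsilon\operatorname{sign}(\beta^t_k)\mathbf 1_k$. If $U_n(\beta^t)-U_n(\beta^-)<\tau^t\varepsilon-\xi$, set $\beta^{t+1}=\beta^-$ and $\tau^{t+1}=\tau^t$.
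>
> *Forward step.* If no backward step is taken, let $k$ maximise $|\nabla_kU_n(\beta^t)|$ and set
> $$\beta^{t+1}=\beta^t+\varepsilon\operatorname{sign}(\nabla_kU_n(\beta^t))\mathbf 1_k,\qquad\tau^{t+1}=\min\Big\{\tau^t,\frac{U_n(\beta^{t+1})-U_n(\beta^t)}\varepsilon\Big\}.$$
> If $\tau^{t+1}<\tau^t$, record $\beta^t$ as a *path point*.
>
> *Stopping rule.* Stop when $N(\beta^{t+1})>N_0$ or $\tau^{t+1}\le0$. Return $\hat\theta=\hat\beta/\|\hat\beta\|$, where $\hat\beta$ is the last path point.

**Theorem 3.1.** *Assume (1) and (RC1)–(RC5), and let $0<\varepsilon\le n^{-2}$ and $0\le\xi\le\varepsilon/(2n)$. There are constants $C_1,C$, depending only on $L$ and $\kappa$, such that the following holds on the event of Theorem 2.2. If $C_1s\le N_0\le\eta/r_n$, Algorithm 1 stops after finitely many iterations, $\hat\theta$ has at most $Cs$ nonzero entries, and*

$$\|\hat\theta-\theta_0\|\le C\sqrt s/N_0 .$$

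*If $\varepsilon=n^{-2}$ and $\xi=\varepsilon/(2n)$, the number of iterations is at most $Cn^3$.*

Take $N_0$ to be a small multiple of $\sqrt{n/\log(np)}$, a choice that does not involve $s$. Provided $s^2\log(np)/n$ is small, we obtain the rate $\sqrt{s\log(np)/n}$ in polynomial time. When $p\ge n$, this is the minimax rate.

### 3.2. The explained Gini coefficient

It is suggested in [8] that the bias of the LASSO may be harmless for the explained Gini coefficient. We confirm this in high dimension, using cross-fitting as in [4]. Let $n$ be even and split the sample into two halves. Run Algorithm 1 on each half, evaluate (2) at the output on the other half, and let $\widehat{\mathrm{Gi}}_{Y,X}$ be the average of the two values.

**Theorem 3.2.** *Assume (1), (RC1)–(RC4) and $E[Y]\ge1/L$, with $L$ fixed. Suppose that $\log^4(np)=o(n)$ and $s\log(np)=o(\sqrt n)$. On each half, choose $\varepsilon$ and $\xi$ as in Theorem 3.1, and $N_0=\eta_0/r_{n/2}$ with fixed $\eta_0\in(0,\eta]$. Then*

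$$\sqrt n\,\big[\widehat{\mathrm{Gi}}_{Y,X}-\mathrm{Gi}_{Y,X}\big]=\frac1{\sqrt n}\sum_{i=1}^n\zeta_i+o_p(1),$$

*where, with $m(z):=E[Y\mathbb 1\{Z>z\}]$,*

$$\zeta_i:=\frac{2Y_iF(Z_i)+2m(Z_i)-(1+\mathrm{Gi}_{Y,X})(Y_i+E[Y])}{E[Y]} .$$

*In particular, the estimator is asymptotically normal if the variance of $\zeta_i$ stays away from zero.*

This is the expansion one would obtain if $\theta_0$ were known. It requires neither correct selection nor a lower bound on the nonzero weights.

### 3.3. Kernels that change sign

We now replace (RC4) by the following condition.

- **(RC4′)** $\kappa$ is even and there is $u_0>0$ such that $\kappa>0$ on $[0,u_0)$, $\kappa(u_0)=0$ and $\kappa'(u_0)<0$. Also, $\kappa$ is twice continuously differentiable on a neighbourhood of $[-u_0,u_0]$.

Define

$$\rho_\kappa:=\frac{\kappa(0)}{u_0|\kappa'(u_0)|}.$$

The two kernels used in [8] equal $\frac38(3-5u^2)$ and $\frac{15}{32}(3-7u^2)(1-u^2)$ on $[-1,1]$. Both satisfy (RC4′), with $\rho_\kappa=1/2$ and $\rho_\kappa=7/8$ respectively.

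Let $B$ be Bernoulli$(1/2)$, and let $W_1,W_2,W_3$ have density proportional to $\exp(-1/(1-w^2))$ on $(-1,1)$, all four variables being independent. For $\chi\in(0,1]$ and small $\alpha>0$, set

$$X^1=B+\alpha^2W_1,\qquad X^2=W_2,\qquad Y=3+B+\chi(\alpha^2W_1+\alpha W_2)+W_3.\tag{8}$$

Model (1) holds with $\theta_0$ proportional to $(1,\alpha)^\intercal$. The link is affine on each of the two separated clusters $B=0$ and $B=1$. It extends to a smooth, strictly increasing function, which can be taken affine when $\chi=1$. Conditions (RC1)–(RC3) hold for some $L$. By Theorem 3.1, FABS with a kernel satisfying (RC4) is therefore consistent in this model.

**Theorem 3.3.** *Assume (RC4′), and let $\chi\in(0,1]$ and $\rho>\chi\rho_\kappa$. For every sufficiently small $\alpha>0$ there is $\varepsilon_0>0$ such that, in model (8), the following holds with probability tending to one. For every bandwidth $h$ and every step size at most $\varepsilon_0h$, all iterates $\theta^t$ of the FABS and SCAD-FABS algorithms of [8] satisfy*

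$$|\theta_2^t|\le\rho\,\alpha\,\theta_1^t .$$

*If $\rho<1$, there is also $c>0$ such that, with probability tending to one, (2) is at most $\mathrm{Gi}_{Y,X}-c$ at every nonzero iterate.*

The true ratio of the weights is $\alpha$. For $\rho<1$, no rule for choosing $h$ and a point on the path is therefore consistent. With either kernel of [8], this already happens in the linear model $\chi=1$. With any kernel satisfying (RC4′), a small $\chi$ makes the attenuation arbitrarily strong.

The cause is the local maximum of $K$ at $u_0$. The criterion rewards placing the two clusters at distance $u_0$ from each other, so the norm stops growing and the smoothing bias persists. The theorem does not contradict the asymptotic theory of [8], which concerns the constrained programme (3). It shows that this theory does not transfer to the algorithms.

## 4. Discussion

Once the norm is free, the user controls the kernel but not the bandwidth. Our results then favour a nonnegative kernel. Under (RC1)–(RC5) and sufficient sparsity, it lets FABS attain the rate $\sqrt{s\log(np)/n}$ from a zero start. A higher-order kernel, introduced to reduce bias, can instead leave a bias that does not vanish.

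The results have several limits. The admissible constant in $N_0$ depends on $L$, and the step sizes in Theorem 3.1 are conservative. We have not examined either choice numerically. Theorem 3.3 concerns a small ratio of step size to bandwidth, and does not cover a fixed step with $h\to0$. The positive results exclude discrete covariates and heavy-tailed responses, both of which are common in income data. Finally, Theorem 2.2 needs only $n\gtrsim s\log(np)$, whereas our control of the jumps of FABS needs $n\gtrsim s^2\log(np)$. We do not know whether the algorithm requires the larger sample size.

## Appendix A: Stationary points

Throughout, $c$ and $C$ are positive constants that depend only on $L$ and $\kappa$ and may change from line to line. They do not depend on $\eta\in(0,1]$, which is taken small enough for the finitely many absorptions made in the two appendices.

Let $(X',Y')$ be an independent copy of $(X,Y)$. Put $Z'=X'^\intercal\theta_0$, $D=X-X'$ and $U(\beta)=E[YK(\beta^\intercal D)]$. Write $R=\|\beta\|_1$ and $N=N(\beta)$, and for $\beta\ne0$,

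$$b=1/\|\beta\|,\qquad\theta=b\beta,\qquad\Delta=\theta-\theta_0,\qquad\sigma=\|\theta_0-(\theta^\intercal\theta_0)\theta\|.$$

Thus $\sigma$ is the sine of the angle between $\theta$ and $\theta_0$. If $b\le1$, then

$$N=R/b=\|\theta\|_1/b^2\ge b^{-2}.\tag{9}$$

With $\kappa_b(w)=\kappa(w/b)/b$, define

$$g=g(\theta,b):=\nabla U(\beta)/b=E[YD\,\kappa_b(\theta^\intercal D)],\qquad g_n:=\nabla U_n(\beta)/b .$$

For a random variable $W$, let $\phi_W(\gamma)=E[We^{i\gamma^\intercal X}]$. Fourier inversion of $\kappa_b(w)$ and of $w\kappa_b(w)$ gives

$$u^\intercal g=\frac1{2\pi}\int\hat\kappa(b\omega)\,\big[\phi_{Yu^\intercal X}\overline{\phi_1}-\phi_Y\overline{\phi_{u^\intercal X}}\big](\omega\theta)\,d\omega,\tag{10}$$

$$\theta^\intercal g=\frac{ib}{2\pi}\int\hat\kappa'(b\omega)\,\big[\phi_Y\overline{\phi_1}\big](\omega\theta)\,d\omega.\tag{11}$$

The same identities hold for $g_n$, with each $\phi_W$ replaced by its empirical version, which we write as $\phi_W+\nu_W$. By (RC4), $|1-\hat\kappa(x)|\le Cx^2$ and $|\hat\kappa'(x)|\le C|x|$. Also, $\kappa'(w)$ and $w\kappa(w)$ are bounded.

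**Lemma A.1.** *Let $\theta$ and $u$ be unit vectors. The density of $\theta^\intercal X$ is bounded by $C$, and so is that of $(\theta^\intercal D,u^\intercal D)$ if $u\perp\theta$. For $W\in\{1,Y,u^\intercal X,Yu^\intercal X\}$,*

$$\int(1+\omega^2)|\phi_W(\omega\theta)|^2d\omega\le C,\qquad\int(1+|\omega|)^{1/4}|\phi_W(\omega\theta)|\,d\omega\le C .$$

*Proof.* The density $f_\theta$ of $\theta^\intercal X$ satisfies $\|f_\theta\|_\infty\le\|f_\theta'\|_{L^1}\le E|\theta^\intercal\nabla\log f(X)|\le C$. Likewise, for $u\perp\theta$, the density $f_2$ of $(\theta^\intercal X,u^\intercal X)$ has partial derivatives with $L^1$ norm at most $C$. Since $f_2(x,y)^2\le\int|\partial_1f_2(t,y)|dt\int|\partial_2f_2(x,t)|dt$, we get $\int f_2^2\le C$. By the Cauchy–Schwarz inequality, this integral bounds the density of $(\theta^\intercal D,u^\intercal D)$.

In $\phi_W$ we may replace $Y$ by $H(Z)$, so that $W=w(X)$ with $w$ locally Lipschitz. The variable $V=\partial_\theta w(X)+w(X)\,\theta^\intercal\nabla\log f(X)$ has $E[V^2]\le C$, and integration by parts gives $-i\omega\phi_W(\omega\theta)=\phi_V(\omega\theta)$. The latter is the Fourier transform of $x\mapsto E[V|\theta^\intercal X=x]f_\theta(x)$. By Plancherel's identity,

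$$\int|\phi_V(\omega\theta)|^2d\omega\le2\pi\|f_\theta\|_\infty E[V^2].$$

The same bound holds with $W$ in place of $V$. This proves the first inequality, and the second follows by Cauchy–Schwarz. □

**Lemma A.2.** *If $\|\beta\|\le1$, then $\theta_0^\intercal\nabla U(\beta)\ge c$. There is a constant $c_0>0$ such that, for $b\le1$:*

*(a) $c(\sigma^2+b^2)\le\theta_0^\intercal g\le C(\sigma^2+b^2)$;*

*(b) $|\theta^\intercal g|\le Cb^2$, and $\pm\theta^\intercal g\ge cb^2$ if $\|\theta\mp\theta_0\|\le c_0$;*

*(c) $-\Delta^\intercal g\ge c\sigma^2-Cb^2\|\Delta\|$ and $\|g\|\le C(\sigma+b^2)$.*

*Proof.* Exchanging the two copies gives

$$g=\tfrac12E\big[(H(Z)-H(Z'))\,D\,\kappa_b(\theta^\intercal D)\big].\tag{12}$$

(a) Write $\theta_0=(\theta^\intercal\theta_0)\theta+\sigma u$ with $u$ a unit vector orthogonal to $\theta$. Put $x=\theta^\intercal D$ and $y=u^\intercal D$, so that $Z-Z'=(\theta^\intercal\theta_0)x+\sigma y$. As $x$ has a bounded density, $E[x^2\kappa_b(x)]\le Cb^2$. Conditioning on $X$, for any unit vector $w$,

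$$E[(w^\intercal D)^2\kappa_b(x)]\le4E[(w^\intercal X)^2\kappa_b(x)]\le C,\quad\text{hence}\quad E[(Z-Z')^2\kappa_b(x)]\le C(\sigma^2+b^2).\tag{13}$$

The upper bound follows because $H$ is Lipschitz.

For the lower bound, choose $r\in(0,1]$ such that $\kappa\ge\kappa(0)/2$ on $[-r,r]$, and $T\le C$ such that $P(|\theta^\intercal X|>T)\le1/(2L)$. Cut $[-T,T]$ into at most $C/b$ intervals $J_k$ of length at most $rb$. By Cauchy–Schwarz,

$$P(Z,Z'\in I,\ |x|\le rb)\ge\sum_kP(Z\in I,\ \theta^\intercal X\in J_k)^2\ge cb .$$

On the other hand, for any $\iota>0$,

$$P\big(|x|\le rb,\ |Z-Z'|\le\iota\max\{\sigma,b\}\big)\le C\iota b .$$

This uses the bounded density of $(x,y)$ if $\sigma\ge b$, and that of $Z-Z'$ otherwise. Fix $\iota$ small. Then, with probability at least $cb$, we have $Z,Z'\in I$, $|x|\le rb$ and $|Z-Z'|>\iota\max\{\sigma,b\}$. On this event, $(H(Z)-H(Z'))(Z-Z')\kappa_b(x)\ge c(\sigma^2+b^2)/b$. Elsewhere this quantity is nonnegative, since $\kappa\ge0$. This proves (a). The same event with $b=1$ proves the assertion for $\|\beta\|\le1$, because $\kappa(\beta^\intercal D)\ge\kappa(0)/2$ on it.

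(b) By (11), $|\theta^\intercal g|\le Cb^2\int|\omega||\phi_Y\phi_1|(\omega\theta)\,d\omega\le Cb^2$. Next, $|\phi_W(\omega\theta)-\phi_W(\omega\theta_0)|\le C|\omega|\|\Delta\|$ for $W\in\{1,Y\}$. Splitting (11) at $|\omega|=T$ and using Lemma A.1 on the tails, we obtain, for every $T>0$,

$$|\theta^\intercal g(\theta,b)-\theta_0^\intercal g(\theta_0,b)|\le Cb^2\big(T^3\|\Delta\|+T^{-1}\big).$$

By (a), $\theta_0^\intercal g(\theta_0,b)\ge cb^2$. Taking $T$ large and then $c_0$ small gives the claim near $\theta_0$. The claim near $-\theta_0$ follows from $g(-\theta,b)=g(\theta,b)$.

(c) For $b'\le b$, (10) and Lemma A.1 give $\|g(\theta,b)-g(\theta,b')\|\le Cb^2$. By (a) and (b), $-\Delta^\intercal g(\theta,b')\ge c\sigma^2-Cb'^2$. By (12), (13) and Cauchy–Schwarz, $\|g(\theta,b')\|\le C(\sigma+b')$. Let $b'\to0$. □

We turn to the noise. Define

$$d(\gamma):=\min\Big\{1,\ r_n+r_n\min_{|\omega|\le n}\|\gamma-\omega\theta_0\|_1\Big\}.$$

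**Lemma A.3.** *There is an event $\mathcal E$ of probability at least $1-1/n$ on which, for $W\in\{1,Y\}$ and all $u,\gamma\in\mathbb R^p$,*

$$|\nu_W(\gamma)|\le Cd(\gamma),\qquad|\nu_{Wu^\intercal X}(\gamma)|\le C\big(r_n\|u\|_1+d(\gamma)\|u\|\big).$$

*On $\mathcal E$ we also have $n^{-1}\sum_i|Y_i|\le C$ and $\max_{i,k}(|Y_i|+|X_i^k|)\le C\sqrt{\log(np)}$.*

*Proof.* The last two bounds follow from (RC1). Let $V$ be $W$ or $Wu^\intercal X$, for a fixed unit vector $u$. Then $V$ is sub-exponential with norm at most $C$. For fixed $\omega$ and $\varrho\in[1,\infty]$, set

$$S=\sup_{\|\gamma'\|_1\le\varrho}|\nu_V(\omega\theta_0+\gamma')| .$$

We first bound $E[S]$. The map $t\mapsto V_i\cos(\omega Z_i+t/V_i)-V_i\cos(\omega Z_i)$, taken to be zero if $V_i=0$, is a contraction that vanishes at zero. The same is true with the sine. Symmetrisation and the contraction principle [10, Theorem 4.12] give, with independent random signs $e_i$,

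$$E[S]\le Cn^{-1/2}+C\varrho\,E\Big\|\frac1n\sum_{i=1}^ne_iV_iX_i\Big\|_\infty .$$

Each $VX^k$ has tails bounded by $C\exp(-ct^{2/3})$. Truncate it at $C\log^{3/2}(np)$ and apply Bernstein's inequality. The last expectation is then at most $C(r_n+n^{-1}\log^{5/2}(np))$, which is at most $Cr_n$ by (RC5). Since also $E[S]\le2E|V|$, we have $E[S]\le C\min\{1,r_n\varrho\}$.

We use the following case of the sub-exponential bounded-difference inequality of [13]. If $n$ i.i.d. separable processes have a supremum norm that is sub-exponential with norm at most $C$, then the supremum norm of their average exceeds its mean by more than $C(\sqrt{x/n}+x/n)$ with probability at most $e^{-x}$.

For each integer $k\le\min\{p,r_n^{-2}\}$, take a $1/2$-net of the unit sphere of every $k$-dimensional coordinate subspace. There are at most $(5p)^k$ such points $u$. Apply the inequality with $x=Ck\log(np)$. Take a union bound over $k$, over the net, over the multiples $\omega$ of $1/\ell$ in $[-n,n]$, and over the powers of two $\varrho\le2/r_n$ together with $\varrho=\infty$. Rounding $\omega$ moves $\omega\theta_0$ by at most one in $\|\cdot\|_1$. We obtain the bound on $\nu_W$ by taking $k=1$. By linearity in $u$, we also obtain

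$$|\nu_{Wu^\intercal X}(\gamma)|\le C\big(d(\gamma)+r_n\sqrt k\big)$$

for all $\gamma$ and all unit vectors $u$ with at most $k$ nonzero entries.

Sorting its entries by magnitude, any $u\ne0$ splits into blocks of at most $k$ entries whose Euclidean norms sum to at most $\|u\|+\|u\|_1/\sqrt k$. Hence

$$|\nu_{Wu^\intercal X}(\gamma)|\le C\big(\|u\|+\|u\|_1/\sqrt k\big)\big(d(\gamma)+r_n\sqrt k\big).$$

If $\|u\|_1/\|u\|\le1/r_n$, take $k=\lfloor\|u\|_1^2/\|u\|^2\rfloor$. Otherwise take $k=\lfloor r_n^{-2}\rfloor$, for which the first factor is at most $Cr_n\|u\|_1$ and the second is at most 2. □

**Proposition A.4.** *On $\mathcal E$, the following holds for all $u\in\mathbb R^p$ and all $\beta$ with $N\le\eta/r_n$. If $\|\beta\|\le1$, then*

$$|u^\intercal(\nabla U_n-\nabla U)(\beta)|\le Cr_n\big(\|u\|_1+(1+R)\|u\|\big).\tag{14}$$

*If $\|\beta\|\ge1$, then $A:=r_n\min\{R,\,1+\|\Delta\|_1/b\}$ satisfies $r_n\le A\le\eta b$, and*

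$$|u^\intercal(g_n-g)|\le C\big(r_n\|u\|_1+A\|u\|\big),\tag{15}$$

$$|\theta^\intercal(g_n-g)|\le C\big(Ab^{5/4}+A^2\big)\le C\eta b^2.\tag{16}$$

*Proof.* Each product $\phi_V\overline{\phi_W}$ in (10) and (11) differs from its empirical version by at most $|\nu_V||\phi_W|+|\phi_V||\nu_W|+|\nu_V||\nu_W|$.

Let $\|\beta\|\le1$, multiply (10) by $b$ and substitute $x=b\omega$. The resulting formula for $u^\intercal\nabla U(\beta)$ also holds at $\beta=0$. We have $d(x\beta)\le r_n(1+R)(1+|x|)$ and $r_n(1+R)\le2$. The error in the integrand is therefore at most the right-hand side of (14) times $|\hat\kappa(x)|(1+|x|)^2$, which is integrable.

Let $\|\beta\|\ge1$. The bounds on $A$ follow from $R\ge1$ and (9). We claim that $d(\omega\theta)\le A(1+b|\omega|)$ for all $\omega$. For $|\omega|\le n$, this follows from

$$d(\omega\theta)\le r_n+r_n|\omega|\min\{\|\theta\|_1,\|\Delta\|_1\}.$$

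For $|\omega|>n$, it follows from $Ab|\omega|\ge r_n^2n\ge1$.

Let $\Phi(\omega)$ be the sum of the four functions $|\phi_W(\omega\theta)|$ of Lemma A.1, with $u$ normalised. Then

$$|u^\intercal(g_n-g)|\le C\big(r_n\|u\|_1+A\|u\|\big)\int|\hat\kappa(b\omega)|\big\{(1+b|\omega|)\Phi(\omega)+A(1+b|\omega|)^2\big\}d\omega .$$

The integral is at most $C(1+A/b)\le C$, which gives (15). Similarly,

$$|\theta^\intercal(g_n-g)|\le CAb\int|\hat\kappa'(b\omega)|\big\{(1+b|\omega|)\Phi(\omega)+A(1+b|\omega|)^2\big\}d\omega .$$

As $|\hat\kappa'(x)|(1+|x|)\le C|x|^{1/4}$, this integral is at most $C(b^{1/4}+A/b)$. □

**Proposition A.5.** *Let $r_n\ell\le\eta^2$. On $\mathcal E$, every $\beta$ with $N\le\eta/r_n$ satisfies*

$$|\beta^\intercal\nabla U_n(\beta)|\le C\max\{1,\|\beta\|\}^{-2}.\tag{17}$$

*If $\|\beta\|\le1$, then $\theta_0^\intercal\nabla U_n(\beta)\ge c$. If $\|\beta\|\ge1$, then*

$$\theta_0^\intercal g_n\ge c(\sigma^2+b^2)-Cr_n\ell.\tag{18}$$

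*If $\|\beta\|\ge1$, $\sigma\le c_0/2$ and $\beta$ is stationary for $\tau$, then $\theta^\intercal\theta_0>0$ and (6) holds.*

*Proof.* Suppose $\|\beta\|\le1$. Then (17) holds because $w\kappa(w)$ and $n^{-1}\sum|Y_i|$ are bounded. Lemma A.2 and (14) give $\theta_0^\intercal\nabla U_n(\beta)\ge c-C\eta$.

Suppose $\|\beta\|\ge1$. As $\beta^\intercal\nabla U_n(\beta)=\theta^\intercal g_n$, (17) follows from Lemma A.2(b) and (16). The vector $w=\theta_0-(\theta^\intercal\theta_0)\theta$ has $\|w\|=\sigma$, and $r_n\|w\|_1\le r_n\ell+\eta b^2$ by (9). Hence (15) and (16) give

$$|\theta_0^\intercal(g_n-g)|\le C(r_n\ell+\eta b^2+\eta b\sigma),$$

and (18) follows from Lemma A.2(a).

For the last assertion, put $\mu=\tau/b$. By (9),

$$\frac1{nb}\le r_n^2N\le\eta r_n\le\frac{\eta^2}N.\tag{19}$$

Stationarity gives $|\theta^\intercal g_n-\tau R|\le R/n$. Since $R=Nb$, this implies $|\theta^\intercal g_n/b^2-\mu N|\le\eta^2$. For one choice of sign, $\|\theta\mp\theta_0\|\le\sqrt2\sigma\le c_0$. Lemma A.2(b) and (16) then give $c\le\pm\theta^\intercal g_n/b^2\le C$. As $\mu\ge0$, the sign is positive and $c\le\mu N\le C$. This is (6). □

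*Proof of Theorem 2.2.* We work on $\mathcal E$. Note that (5) implies $r_n\ell\le\eta^2$. Stationarity gives

$$\theta_0^\intercal\nabla U_n(\beta)\le(\tau+1/n)\ell,\qquad(\tau-1/n)R\le\beta^\intercal\nabla U_n(\beta).\tag{20}$$

*Step 1: a first bound on the angle.* If $\|\beta\|\le1$, then $N=R$. Proposition A.5 and (20) would give $c\le(C/N+2/n)\ell\le C\eta$, which is false for small $\eta$. Hence $b<1$.

Put $\mu=\tau/b$. By (17), (19) and (20), $\mu\le C/N$. Dividing the first inequality in (20) by $b$ and using (18), we get

$$\sigma^2+b^2\le C\ell/N\le C\eta .$$

The last part of Proposition A.5 now applies. It gives (6), that is $\mu\asymp1/N$, and $\theta^\intercal\theta_0>0$. Therefore $\delta:=\|\Delta\|\le\sqrt2\sigma\le C\sqrt\eta$.

*Step 2: the rate.* Since $\theta_0$ has $s$ nonzero entries, $\ell-\|\theta\|_1\le2\sqrt s\,\delta-\|\Delta\|_1$. By stationarity and (19),

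$$-\Delta^\intercal g_n\le2\mu\sqrt s\,\delta-\mu\|\Delta\|_1+r_n\|\Delta\|_1 .$$

By Lemma A.2(c) and (15),

$$-\Delta^\intercal g_n\ge c\delta^2-Cb^2\delta-Cr_n\|\Delta\|_1-CA\delta .$$

If $\delta\ge b$, then $A\delta\le\eta\delta^2$. If $\delta<b$, then $A\delta\le r_n\delta+r_n\|\Delta\|_1\le2r_n\|\Delta\|_1$. Also, $r_n\le\eta/N$, and $b^2\le(\sqrt s+\|\Delta\|_1)/N$ by (9). Combining these bounds with $\delta\le C\sqrt\eta$ yields

$$c\delta^2+\frac{c\|\Delta\|_1}N\le\frac{C\sqrt s\,\delta}N+C\eta\delta^2+C\sqrt\eta\,\frac{\|\Delta\|_1}N .$$

For small $\eta$, the last two terms are absorbed on the left. We obtain $\delta\le C\sqrt s/N$ and $\|\Delta\|_1\le C\sqrt s\,\delta$, which proves (7).

*Step 3: the number of selected covariates.* Let $N\ge s$. By (7) and (9), $b^2\le C\sqrt s/N$ and $A\le r_n(1+Cs/\sqrt N)\le C\sqrt s/N$. By Lemma A.2(c), $\|g\|\le C\sqrt s/N$. Let $u=\operatorname{sign}(\beta)$ have $k$ nonzero entries. Stationarity, (19) and (15) give

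$$ck/N\le u^\intercal g_n\le C\sqrt{ks}/N+C\eta k/N ,$$

so that $k\le Cs$. □

*Proof of Corollary 2.3.* The preceding proof uses stationarity only in the coordinates where $\beta$ or $\theta_0$ is nonzero. At a point as in the corollary, $\nabla U_n$ vanishes in all these coordinates. Thus (6) would hold with $\tau=0$, which is impossible. □

## Appendix B: The stagewise algorithms

Let $U_\infty:=E[Y\mathbb 1\{Z>Z'\}]$, so that $\mathrm{Gi}_{Y,X}=2U_\infty/E[Y]-1$. Write $\bar b=1/\max\{1,\|\beta\|\}$.

**Lemma B.1.** *Assume (RC1)–(RC5).*

*(a) For all $\beta$, $U_\infty-U(\beta)\ge c\bar b^2$.*

*(b) If $b\le1$ and $\theta^\intercal\theta_0\ge0$, then $U_\infty-U(\beta)\le C(\sigma^2+b^2)$.*

*(c) On $\mathcal E$, if $N\le\eta/r_n$, then $|(U_n-U)(\beta)-(U_n-U)(0)|\le C\eta\bar b^2$.*

*Proof.* By dominated convergence, $U(\beta+t\theta_0)\to U_\infty$ as $t\to\infty$. Hence

$$U_\infty-U(\beta)=\int_0^\infty\theta_0^\intercal\nabla U(\beta+t\theta_0)\,dt .$$

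By Lemma A.2, the integrand is at least $c(1+\|\beta\|+t)^{-3}$, which gives (a).

In (b), $\|\beta+t\theta_0\|^2\ge b^{-2}+t^2$, and the component of $\beta+t\theta_0$ orthogonal to $\theta_0$ has norm $\sigma/b$. By Lemma A.2(a), the integrand is at most $C(1+\sigma^2/b^2)(b^{-2}+t^2)^{-3/2}$. Its integral is $C(b^2+\sigma^2)$.

For (c), suppose first that $\|\beta\|\le1$. Integrating (14) with $u=\beta$ along the segment from $0$ to $\beta$ gives the bound $Cr_nR\le C\eta$. If $\|\beta\|>1$, the segment from $0$ to $\theta$ contributes at most $Cr_n\|\theta\|_1$ in the same way. For $1\le t\le1/b$, apply (16) at $t\theta$, where $A\le r_nt\|\theta\|_1$:

$$\Big|\frac d{dt}(U_n-U)(t\theta)\Big|\le C\big(r_n\|\theta\|_1t^{-5/4}+r_n^2\|\theta\|_1^2\,t\big).$$

Integrate, and use $r_n\|\theta\|_1\le\eta b^2$. □

*Proof of Theorem 3.1.* We work on $\mathcal E$ and take $C_1\ge1/\eta$. Then $r_n\ell\le\eta^2$, and in particular $n\ge\eta^{-4}$. The second partial derivatives of $U_n$ are at most $C\log^{3/2}(np)\le n$ in absolute value. Thus a difference quotient over one step is within $1/(2n)$ of the corresponding derivative.

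A forward step is taken only when the backward step fails. At every forward step, therefore,

$$\operatorname{sign}(\beta^t_k)\nabla_kU_n(\beta^t)\ge\tau^t-1/n\qquad\text{whenever }\beta_k^t\ne0.\tag{21}$$

At a path point we also have $\|\nabla U_n(\beta^t)\|_\infty\le\tau^{t+1}+1/n$. Hence each path point is stationary for $\tau=\max\{\tau^{t+1},0\}$.

*Step 1: a lower bound on $\tau$.* Consider a path point. It has $N\le N_0$. We apply Proposition A.5, (20) and (9) in three cases.

- If $\|\beta\|\le1$, then $(\tau+1/n)\ell\ge c$.
- If $\|\beta\|>1$ and $\sigma>c_0/2$, then $(\tau+1/n)\ell\ge cb\ge cN^{-1/2}$.
- If $\|\beta\|>1$ and $\sigma\le c_0/2$, then $\tau\ge cb/N\ge cN^{-3/2}$.

Since $\max\{N,\ell\}\le\eta\sqrt n$, in all three cases

$$\tau\ge c\max\{N,\ell\}^{-3/2}\ge2/n.\tag{22}$$

The algorithm therefore never stops through $\tau^{t+1}\le0$. By (21), each forward step increases $\|\beta^t\|_1$ by $\varepsilon$.

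*Step 2: termination.* Every step satisfies

$$U_n(\beta^{t+1})-U_n(\beta^t)\ge\tau^{t+1}\big(\|\beta^{t+1}\|_1-\|\beta^t\|_1\big),\tag{23}$$

with an excess larger than $\xi$ at backward steps. Thus $U_n(\beta^t)-\tau^t\|\beta^t\|_1$, for $t\ge1$, is nondecreasing, starts at $U_n(0)\ge-C$ and is at most $C$. It takes finitely many values, because the iterates lie in a bounded part of a lattice. The number of backward steps is therefore finite, and at most $C/\xi$ if $\xi>0$. The number of forward steps exceeds it by at most $N_0/\varepsilon+1$. This proves the claims on the number of iterations.

*Step 3: the last jump is short.* Let $\beta=\hat\beta$, and let $\tau$ be the value set at this path point. Let $\beta'$ be the iterate from which the level $N_0$ is crossed, and mark its associated quantities with a prime. As $\varepsilon\le n^{-2}$, we have $N_0/2\le N'\le N_0$.

The step from $\beta'$ is a forward step, and the current parameter is at least $\tau$. By (21), (22) and (17),

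$$\tau R'\max\{1,\|\beta'\|\}^2\le C.\tag{24}$$

In particular, $N'\le C/\tau$. If $N<\ell/\eta$, then (22) gives $N_0\le C(\ell/\eta)^{3/2}\le C\eta^{-3/2}s$. This is excluded by taking $C_1$ large. Hence Theorem 2.2 applies to $\beta$.

Summing (23) from $\beta$ to $\beta'$ gives $\tau R'\le\tau R+U_n(\beta')-U_n(\beta)$. By Lemma B.1(c),

$$U_n(\beta')-U_n(\beta)\le\big[U(\beta')-U_\infty+C\eta\bar b'^2\big]+\big[U_\infty-U(\beta)+C\eta b^2\big].$$

The first bracket is nonpositive by Lemma B.1(a). The second is at most $C(s/N^2+b^2)$ by Lemma B.1(b) and (7). Since $\tau R\le Cb^2$ by (6), we get $\tau R'\le C(b^2+s/N^2)$. Multiplying this inequality by (24) yields

$$\tau^2N'^2\le C(b^2+s/N^2).$$

Now $\tau\ge cb/N$ by (6), and $b^2\ge1/N$ by (9). It follows that $N_0^2\le C(N^2+sN)$. Since $N\le N_0$ and $s\le N_0$, this gives $N\ge cN_0$. For large $C_1$ we also have $N\ge s$, and Theorem 2.2 gives the remaining claims. □

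*Proof of Theorem 3.2.* The growth conditions imply that Theorem 3.1 applies to each half for large $n$. Condition on a first half for which $\delta=\|\hat\theta-\theta_0\|=O(\sqrt s\,r_n)$. On the second half, consider the U-statistic with kernel

$$Y\big(\mathbb 1\{\hat\theta^\intercal D>0\}-\mathbb 1\{Z>Z'\}\big).$$

Letting $b\to0$ in Lemma B.1(a) and (b) shows that its mean is $O(\delta^2)=o(n^{-1/2})$. The two indicators differ with probability at most

$$P\big(|Z-Z'|\le\sqrt\delta\big)+P\big(|(\hat\theta-\theta_0)^\intercal D|\ge\sqrt\delta\big)\le C\sqrt\delta .$$

The second moment of the kernel thus tends to zero, and the variance of the U-statistic is $o(1/n)$. We may therefore replace $\hat\theta$ by $\theta_0$ in (2), at a cost of $o_p(n^{-1/2})$.

The U-statistic with kernel $Y\mathbb 1\{Z>Z'\}$ has Hoeffding projection $Y_iF(Z_i)+m(Z_i)-2U_\infty$ and remainder $O_p(1/n)$. Linearising the division by $\overline Y$ gives $\zeta_i$. Averaging over the two halves proves the expansion. The $\zeta_i$ are centred with bounded third moments, so Lyapunov's theorem gives the last assertion. □

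*Proof of Theorem 3.3.* We use the scale $\beta=\theta/h$, in which the step is $\varepsilon\le\varepsilon_0$ and the parameter is $\tau=\lambda h$. Let $q_k=hp'_\lambda(h|\beta_k|)$ be the marginal penalty. It lies in $[0,\tau]$ and equals $\tau$ when $\beta_k=0$. Both algorithms have the following properties, see [8, Section 3.1 and Algorithm 2].

1. They start at the origin, with a forward step on the coordinate with the largest $|\nabla_kU_n|$. Each step moves one coordinate by $\varepsilon$, and $\tau$ never increases.
2. A backward step moves $\beta_k$ towards zero. It is taken only if $U_n$ falls by less than $q_k\varepsilon$.
3. A forward step moves $\beta_k$ in the direction of $\nabla_kU_n$. The coordinate maximising $|\nabla_kU_n|-q_k$ is chosen whenever its update increases $U_n$.
4. After a forward step on a zero coordinate, $\tau\varepsilon$ is at most the absolute change in $U_n$.

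Choose $M$ with $\chi\rho_\kappa u_0<M<\rho u_0$. Then choose a number $\gamma\in(0,u_0/3)$ so small that $M+\gamma\le\rho(u_0-2\gamma)$, that $\kappa$ is twice continuously differentiable on $[-u_0-3\gamma,u_0+3\gamma]$, and that

$$\kappa'(w)<0\quad\text{and}\quad\chi\big(\kappa(0)+|\kappa(w)|\big)<M|\kappa'(w)|\qquad\text{for }|w-u_0|\le2\gamma.\tag{25}$$

Let $\mathcal R=[0,u_0+2\gamma]\times[-(M+\gamma)\alpha,(M+\gamma)\alpha]$. In the rest of the proof, constants may depend on $\kappa,\chi,M,\gamma$, but not on $\alpha$.

Put $D_2=W_2-W_2'$ and $v=E[D_2^2]$. The two observations lie in the same cluster with probability $1/2$. By symmetrisation and Taylor's formula, uniformly on $\mathcal R$,

$$\nabla_1U(\beta)=\tfrac14E\big[(1+\chi\alpha D_2)\kappa(\beta_1+\beta_2D_2)\big]+O(\alpha^2)=\tfrac14\kappa(\beta_1)+O(\alpha^2),$$

$$\begin{aligned}\nabla_2U(\beta)&=\tfrac14E\big[\chi\alpha D_2^2\kappa(\beta_2D_2)+(1+\chi\alpha D_2)D_2\kappa(\beta_1+\beta_2D_2)\big]+O(\alpha^2)\\&=\tfrac v4\big[\chi\alpha\big(\kappa(0)+\kappa(\beta_1)\big)+\kappa'(\beta_1)\beta_2\big]+O(\alpha^2).\end{aligned}$$

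The data are bounded, so the second derivatives of $U_n$ are bounded by $C$ on $\mathcal R$. By the law of large numbers on a finite grid, $\sup_{\mathcal R}\|\nabla U_n-\nabla U\|\le\alpha^2$ with probability tending to one. This event does not depend on $h$ or on the step size. On it, for small $\alpha$, the expansions and (25) give the following on $\mathcal R$:

- (i) $|\nabla_2U_n|\le C\alpha$;
- (ii) $\nabla_1U_n\ge c$ if $\beta_1\le u_0-\gamma$, and $\nabla_1U_n\le-c$ if $\beta_1\ge u_0+\gamma$;
- (iii) $\beta_2\nabla_2U_n<0$ if $|\beta_1-u_0|\le2\gamma$ and $|\beta_2|\ge M\alpha$.

Take $\varepsilon_0=\gamma\alpha$. We show by induction that the algorithm is always in one of two states:

- (A) $\beta\in\mathcal R$ and $\beta_2=0$;
- (B) $\beta\in\mathcal R$, $\beta_1\ge u_0-2\gamma$ and $\tau\le C\alpha$.

It starts in (A). Backward steps preserve (A), and by (ii) so do forward steps on the first coordinate. In (A), a forward step on the second coordinate is impossible when $\beta_1\le u_0-\gamma$. Indeed, for small $\alpha$, the first coordinate then has the larger derivative and no larger marginal penalty, and its update increases $U_n$. When $\beta_1>u_0-\gamma$, such a step leads to (B), by (i) and property 4.

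In (B), forward steps preserve the state by (ii) and (iii), and so do backward steps on the second coordinate. A backward step on the first coordinate could leave (B) only from $\beta_1\le u_0-\gamma$. There it would lower $U_n$ by at least $c\varepsilon>\tau\varepsilon$, so it is not taken. This completes the induction.

In both states, $|\beta_2|\le\rho\alpha\beta_1$, by the choice of $\gamma$.

Finally, let $\rho<1$. The unit vectors with $|\theta_2|\le\rho\alpha\theta_1$ form a compact set that excludes $\theta_0$. On this set, the continuous function

$$U_\infty-E[Y\mathbb 1\{\theta^\intercal D>0\}]=\tfrac12E\big[|H(Z)-H(Z')|\,\mathbb 1\{(Z-Z')\,\theta^\intercal D<0\}\big]$$

is positive, because $H$ is strictly increasing and the density of $D$ is positive near the origin. The uniform law of large numbers for (2), see [1], gives the last assertion. □

## References

[1] Cavanagh, C. and Sherman, R. P. (1998). Rank estimators for monotonic index models. *Journal of Econometrics* **84** 351–381.

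[2] Dai, R., Song, H., Barber, R. F. and Raskutti, G. (2022). Convergence guarantee for the sparse monotone single index model. *Electronic Journal of Statistics* **16** 4449–4496.

[3] Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. In *Proceedings of the 33rd Conference on Learning Theory*.

[4] Escanciano, J. C. and Terschuur, J. R. (2023). Debiased semiparametric U-statistics: machine learning inference on inequality of opportunity. Preprint.

[5] Fan, Y., Han, F., Li, W. and Zhou, X.-H. (2020). On rank estimators in increasing dimensions. *Journal of Econometrics* **214** 379–412.

[6] Han, F., Ji, H., Ji, Z. and Wang, H. (2017). A provable smoothing approach for high dimensional generalized regression with applications in genomics. *Electronic Journal of Statistics* **11** 4347–4403.

[7] Heuchenne, C. and Jacquemain, A. (2022). Inference for monotone single-index conditional means: a Lorenz regression approach. *Computational Statistics & Data Analysis* **167** 107347.

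[8] Jacquemain, A., Heuchenne, C. and Pircalabelu, E. (2024). A penalised bootstrap estimation procedure for the explained Gini coefficient. *Electronic Journal of Statistics* **18** 247–300.

[9] Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. In *Proceedings of the 22nd Conference on Learning Theory*.

[10] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

[11] Lin, H. and Peng, H. (2013). Smoothed rank correlation of the linear transformation regression model. *Computational Statistics & Data Analysis* **57** 615–630.

[12] Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *Journal of Machine Learning Research* **16** 559–616.

[13] Maurer, A. and Pontil, M. (2021). Concentration inequalities under sub-Gaussian and sub-exponential conditions. In *Advances in Neural Information Processing Systems* **34**.

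[14] Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *The Annals of Statistics* **46** 2747–2774.

[15] Plan, Y. and Vershynin, R. (2016). The generalized Lasso with non-linear observations. *IEEE Transactions on Information Theory* **62** 1528–1537.

[16] Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory* **57** 6976–6994.

[17] Rejchel, W. and Bogdan, M. (2020). Rank-based Lasso – efficient methods for high-dimensional robust model selection. *Journal of Machine Learning Research* **21** 1–47.

[18] Shi, X., Huang, Y., Huang, J. and Ma, S. (2018). A forward and backward stagewise algorithm for nonconvex loss functions with adaptive Lasso. *Computational Statistics & Data Analysis* **124** 235–251.

[19] Zhao, P. and Yu, B. (2007). Stagewise Lasso. *Journal of Machine Learning Research* **8** 2701–2726.
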